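# Sparsest Posets Beyond Restricted Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a causal graph with latent variables can be recovered by minimizing an edge count over partial orders. Bernstein, Saeed, Squires and Uhler obtained such a result under restricted faithfulness, which imposes exponentially many dependence conditions. We weaken this hypothesis in three steps, and allow selection bias throughout. For compositional graphoids, which include all nonsingular Gaussians, the sparsest posets are correct if and only if the true graph is the unique sparsest Markov representation, up to equivalence. For Gaussian models on $n$ variables with maximum degree $d$, this holds whenever $n^{O(d)}$ explicit, generically nonzero covariances are nonzero. If the girth is at least $(4d+2)\ell+4$, where $\ell$ bounds the length of collider-free paths, it holds for every choice of nonzero edge parameters. The dependence on $\ell$ cannot be removed.

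## 1 INTRODUCTION

When some variables of a causal system are hidden or govern selection into the sample, the conditional independences among the remaining variables are described by a *maximal ancestral graph* (MAG) (Richardson and Spirtes, 2002). The standard guarantees for learning a MAG assume faithfulness, meaning that the distribution has no independences beyond those of the graph. Even in Gaussian models without hidden variables, effects along different paths cancel on a large collection of hypersurfaces, and a substantial fraction of parameters can lie near them (Uhler et al., 2013).

Bernstein et al. (2020) attached a graph to every partial order (*poset*) on the variables. Their Sparsest Poset theorem says that the graphs with the fewest edges are Markov equivalent to the true one. It excludes selection bias and assumes *restricted faithfulness*, which still forbids $2^{n-2}$ independences for each edge. Many of these cancellations are harmless, because a graph that exploits one to drop an edge must add more edges elsewhere.

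In this paper, we make that trade-off precise. Our contributions are the following.

- We extend the Sparsest Poset theorem to MAGs with selection bias. For compositional graphoids, we replace restricted faithfulness by a necessary and sufficient condition (Theorem 1). The same characterization holds for the original estimator of Bernstein et al. (Corollary 1).
- For Gaussians, we give an explicit sufficient condition that is strictly weaker than restricted faithfulness (Theorem 2). For bounded degree, it confines failure to polynomially many hypersurfaces, although the competing graphs are unrestricted.
- For Gaussian MAGs whose cycles are long compared with their collider-free paths, we remove the faithfulness assumption altogether (Corollary 2). We also show that large girth alone does not suffice (Proposition 4).

## 2 PRELIMINARIES AND RELATED WORK

This section fixes notation and states the results that we use. Two elementary graph lemmas appear in Appendix A.

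### 2.1 Maximal Ancestral Graphs

Graphs have vertex set $V$, with $|V|=n$. A pair of vertices carries at most one edge, which is undirected ($-$), directed ($\to$) or bidirected ($\leftrightarrow$). We write $|G|$ for the number of edges, $\operatorname{skel}(G)$ for the skeleton, and $U_G$ for the set of endpoints of undirected edges. Degrees, distances and girth refer to the skeleton. The *boundary* $\operatorname{bd}_G(v)$ consists of the parents $\operatorname{pa}_G(v)$ and the undirected neighbors of $v$.

A graph is *ancestral* if it has no directed cycle, no bidirected edge between a vertex and one of its ancestors, and no arrowhead at a vertex of $U_G$. It is a *MAG* if, in addition, each non-adjacent pair is $m$-separated by some set. A MAG with $U_G=\emptyset$ is a *DMAG*.

A set is *anterior* if it contains the boundary of each of its members, and $\operatorname{ant}(A)$ is the smallest anterior superset of $A$. A *collider path* is a path on which every inner vertex is a collider; a single edge qualifies. Two vertices are *linked in $A$* if a collider path with all its vertices in $A$ joins them. The undirected graph of linked pairs is denoted $G^a[A]$. The next two facts are from Richardson and Spirtes (2002, Sections 3–5).

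**(F1)** In an ancestral graph, $Z$ $m$-separates $A$ from $B$ if and only if it separates them in $G^a[\operatorname{ant}(A\cup B\cup Z)]$. In particular, two vertices of an anterior set that are not linked in it are $m$-separated by the rest of that set.

**(F2)** Call a collider path *inducing* if it has inner vertices and each of them is an ancestor of an endpoint. In an ancestral graph $G$, all edges of such a path are bidirected. The graph is maximal if and only if no inducing path joins non-adjacent vertices. Joining all such pairs by bidirected edges gives a MAG $\overline G$.

A path $\langle i,c_1,\dots,c_m,k,j\rangle$ is *discriminating* if $i,j$ are non-adjacent and each $c_s$ is a collider on the path and a parent of $j$. We allow $m=0$, so unshielded triples are included.

**(F3)** Two MAGs are Markov equivalent if and only if they have the same skeleton and, on each path that is discriminating in both, they agree on whether $k$ is a collider (Spirtes and Richardson, 1996; see also Zhang, 2008).

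### 2.2 Markov Properties of MAGs

Let $\mathbb P$ be the law of $(X_v)_{v\in V}$. We write $A\perp B\mid C$ for conditional independence of $X_A$ and $X_B$ given $X_C$. An *IMAP* of $\mathbb P$ is a MAG whose $m$-separations all hold as conditional independences.

Every distribution satisfies symmetry, decomposition, weak union and contraction. We call $\mathbb P$ a *compositional graphoid* if it also satisfies the following for disjoint sets:

- *intersection*: $A\perp B\mid C\cup D$ and $A\perp D\mid C\cup B$ imply $A\perp B\cup D\mid C$;
- *composition*: $A\perp B\mid C$ and $A\perp D\mid C$ imply $A\perp B\cup D\mid C$.

Under intersection, the pairwise Markov property for an undirected graph implies the global one. This is the Pearl–Paz theorem (Lauritzen, 1996, Theorem 3.7).

All Gaussians below are centered and nonsingular, and hence are compositional graphoids. They are parametrized as follows (Richardson and Spirtes, 2002, Section 8).

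**(F4)** A MAG $G$ is an IMAP of a Gaussian if and only if the off-diagonal entries of $\operatorname{cov}(X_{U_G})^{-1}$ are supported on the undirected edges and
$$X_v=\sum_{u\in\operatorname{pa}_G(v)}b_{vu}X_u+\varepsilon_v\qquad(v\notin U_G),$$
where $\varepsilon$ is independent of $X_{U_G}$ and the off-diagonal entries of $\operatorname{cov}(\varepsilon)$ are supported on the bidirected edges. Each edge thus carries one *edge parameter*.

### 2.3 Structure Discovery by Sparsity

For DAGs, Raskutti and Uhler (2018) introduced the *sparsest Markov representation* (SMR) assumption. They proved that it is necessary and sufficient for their sparsest permutation algorithm, and Theorem 1 is modeled on that result. Teh, Sadeghi and Soo (2024) showed that SMR is the weakest correctness condition arising from the existing notions of minimality, for MAGs as well as DAGs. Their framework describes an algorithm by its set of outputs. Theorem 1 identifies that set for the search over posets.

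Graphs built from an order by pairwise tests appear in Sadeghi (2017), Bernstein et al. (2020), and Sadeghi and Soo (2022). Sadeghi and Lauritzen (2014) proved that, for compositional graphoids, the pairwise Markov property of a MAG implies the global one. Our Lemma 3 is a version of their theorem in which the order may be larger than the ancestor order.

For Gaussian models, Asiaee et al. (2026) show by a dimension argument that the sparsest representations of a bow-free model are generically equivalent to it. Their class of competitors is wider than the DMAGs, and their exceptional polynomial is a product over the competing graphs. Our concern is which parameters are exceptional. Locally tree-like structure has been used in constraint-based learning of MAGs by Chen, Drton and Shojaie (2023), under faithfulness-type conditions. The absence of cancellation on trees is classical (see Becker, Geiger and Meek, 2000; Uhler et al., 2013).

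## 3 SPARSEST POSET

We first state the two hypotheses being compared. We then define a map from orders to MAGs and determine when its sparsest values are correct.

### 3.1 Restricted Faithfulness and SMR

Let $G^*$ be an IMAP of $\mathbb P$. A pair of vertices is *close* if its distance in $G^*$ is one or two.

**Definition 1.** $\mathbb P$ is *faithful at* $\{i,j\}$ if $i\perp j\mid Z$ holds only when $Z$ $m$-separates $i$ and $j$ in $G^*$. It is *restricted-faithful* to $G^*$ if it is faithful at every close pair.

This restates the definition of Bernstein et al., because the ends of a discriminating path always have a common neighbor.

**Definition 2.** The pair $(G^*,\mathbb P)$ satisfies *SMR* if every IMAP $H$ of $\mathbb P$ with $|H|\le|G^*|$ is Markov equivalent to $G^*$.

### 3.2 Sparsest Rooted Poset

A *rooted poset* $\pi=(U,\le)$ consists of a set $U\subseteq V$ and a partial order on $V\setminus U$. We regard each element of $U$ as lying below each element outside $U$. An *ideal* is a downward closed set containing $U$, and $\operatorname{pre}_\pi(i,j)$ is the smallest ideal containing $i$ and $j$.

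A graph *follows* $\pi$ if its edges are undirected inside $U$, directed upward between comparable vertices, and bidirected otherwise. Such a graph is ancestral, and every ideal is anterior in it. It is *$\pi$-closed* if, moreover, no non-adjacent $i,j$ are linked in $\operatorname{pre}_\pi(i,j)$. By (F1), a $\pi$-closed graph is a MAG.

**Definition 3.** Start with the graph following $\pi$ in which $i,j$ are non-adjacent exactly when
$$i\perp j\mid \operatorname{pre}_\pi(i,j)\setminus\{i,j\}.\tag{1}$$
While some non-adjacent $i,j$ are linked in $\operatorname{pre}_\pi(i,j)$, join them by the edge that $\pi$ prescribes. Call the result $H_\pi$.

Every added edge is forced, so $H_\pi$ is the smallest $\pi$-closed graph containing the starting graph. Its construction takes $\binom n2$ tests and polynomial time. The next proposition, proved in Appendix B, says exactly when it always produces an IMAP.

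**Proposition 1.** *$H_\pi$ is an IMAP of $\mathbb P$ for every rooted poset $\pi$ if and only if $\mathbb P$ is a compositional graphoid.*

For a MAG $G$, let $\operatorname{po}(G)$ be the rooted poset formed by $U_G$ and the ancestor order on $V\setminus U_G$. The following is proved in Appendix C.

**Proposition 2.** *For any distribution $\mathbb P$ and any IMAP $G$ of $\mathbb P$, the graph $H_{\operatorname{po}(G)}$ is a subgraph of $G$.*

These two propositions lead to our first main result.

**Theorem 1 (Sparsest Rooted Poset).** *Let $G^*$ be an IMAP of $\mathbb P$, and let $\mathcal H$ be the set of graphs $H_\pi$ with the fewest edges.*

*(a) If $\mathbb P$ is a compositional graphoid, then $\mathcal H$ is exactly the set of sparsest IMAPs. Hence all members of $\mathcal H$ are Markov equivalent to $G^*$ if and only if SMR holds.*

*(b) If $\mathbb P$ is any distribution that is restricted-faithful to $G^*$, then all members of $\mathcal H$ are Markov equivalent to $G^*$.*

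*Proof.* (a) Every $H_\pi$ is an IMAP by Proposition 1. By Proposition 2, a sparsest IMAP $G$ contains $H_{\operatorname{po}(G)}$ and therefore equals it.

(b) Faithfulness at adjacent pairs gives $\operatorname{skel}(G^*)\subseteq\operatorname{skel}(H_\pi)$ for all $\pi$. By Proposition 2, equality holds for each $H_\tau\in\mathcal H$. Consider a path from $i$ to $j$ that is discriminating in both graphs. The set $Z=\operatorname{pre}_\tau(i,j)\setminus\{i,j\}$ $m$-separates $i$ and $j$ in $H_\tau$, and $i\perp j\mid Z$. The pair is close, so $Z$ also $m$-separates it in $G^*$. Lemma 1 and (F3) give the equivalence. ∎

The map of Bernstein et al. differs slightly from ours. For an ordinary poset ($U=\emptyset$), let $AG(\pi)$ be the starting graph in Definition 3. They use $G_\pi=\overline{AG(\operatorname{po}(AG(\pi)))}$. Appendix C shows that part (a) applies to this map too.

**Corollary 1.** *For a compositional graphoid, the graphs $G_\pi$ with the fewest edges are exactly the sparsest IMAPs among DMAGs. If the DMAG $G^*$ is an IMAP, they are all Markov equivalent to it if and only if SMR holds among DMAGs.*

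## 4 GAUSSIAN SPARSEST POSET

SMR is a statement about all competing graphs, so it is not evident which cancellations it tolerates. In this section we derive it from explicit conditions on the true model.

Let $\mathbb P$ be Gaussian with IMAP $G^*$. Write $N(v)$ for the set of neighbors of $v$ in $G^*$ and $d$ for the maximum degree. Let $\ell$ be the largest number of edges on a collider-free path in $G^*$. For a DMAG whose directed paths have at most $h$ edges, $\ell\le 2h+1$.

### 4.1 Safe Pairs

For $S,T\subseteq V\setminus\{i,j\}$, define
$$R_i^S=X_i-\mathbb E[X_i\mid X_S],\qquad \kappa_{ij}(S,T)=\operatorname{cov}(R_i^S,R_j^T).$$
If $S=\emptyset$ or $S=T$, this is the partial covariance of $X_i$ and $X_j$ given $X_T$. Allowing two different sets lets us keep both small, even when a competing MAG has only large separators.

Given a discriminating path $\langle i,c_1,\dots,c_m,k,j\rangle$ of $G^*$, call $(S,T)$ *admissible* if
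$$S\subseteq N(i),\qquad \{c_1,\dots,c_m\}\subseteq T\subseteq N(j),\qquad c_1\notin S\ \text{ when } m\ge1.$$
Say that $(S,T)$ *selects* $k$ if $k\in T$, or if $m=0$ and $k\in S$.

**Definition 4.** The *critical covariances* of an adjacent pair are the $\kappa_{ij}(S,T)$ with $|S|,|T|\le 2d$. Those of a pair at distance two are the $\kappa_{ij}(S,T)$ such that, for some discriminating path joining the pair, $(S,T)$ is admissible and either selects a collider $k$ or fails to select a non-collider $k$.

The next proposition is proved in Appendix E.

**Proposition 3.** *There are at most $|G^*|n^{4d}+nd^24^d$ critical covariances. Each is a rational function of the model parameters that is not identically zero.*

**Definition 5.** A close pair $\{i,j\}$ is *safe* if at least one of the following holds.

- **(S1)** $\mathbb P$ is faithful at $\{i,j\}$.
- **(S2)** All critical covariances of $\{i,j\}$ are nonzero.
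- **(S3)** The ball of radius $(2d+1)\ell+1$ around $i$ or around $j$ induces a tree whose edge parameters are all nonzero.

Restricted faithfulness requires (S1) at every close pair. Our second main result lets each pair use any of the three conditions.

**Theorem 2 (Gaussian Sparsest Poset).** *Let $G^*$ be an IMAP of a Gaussian $\mathbb P$. If every close pair is safe, then SMR holds. Consequently every sparsest $H_\pi$ is Markov equivalent to $G^*$. If $G^*$ is a DMAG, so is every sparsest $G_\pi$.*

The proof, in Appendix D, counts the edges of a competing IMAP. A vertex with a boundary larger than $2d$ costs more edges than it can save. Between vertices with smaller boundaries, a missing true edge forces a critical covariance to vanish. This can happen even on a tree, but we show that it then requires two false edges, which are charged to no other true edge.

By (S2) and Proposition 3, the parameters at which a sparsest poset is incorrect lie on $n^{O(d)}$ explicit hypersurfaces. Each is defined by the covariance matrix of at most $4d+2$ variables.

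### 4.2 Recovery Without Faithfulness

In a graph of girth at least $2r+2$, every ball of radius $r$ induces a tree. Condition (S3) therefore gives the following.

**Corollary 2.** *Let $G^*$ be a MAG of girth at least $(4d+2)\ell+4$. Then the conclusions of Theorem 2 hold for every Gaussian in its model whose edge parameters are all nonzero.*

There is no condition on the signs or sizes of the parameters, so correlations need not decay along paths. The next example shows that Corollary 2 covers distributions that are not restricted-faithful.

**Example 1.** Let $G^*$ be the bidirected cycle on $1,\dots,n$ with $n\ge14$, so that $d=2$ and $\ell=1$. Take unit variances and covariance $1/3$ on every edge except $\{1,2\}$. With $Z=\{3,\dots,n\}$, set
$$\Sigma_{12}=\Sigma_{1Z}\Sigma_{ZZ}^{-1}\Sigma_{Z2}.$$
This is nonzero, being $1/9$ times a corner entry of the inverse of an irreducible tridiagonal matrix. The Schur complement of $\Sigma_{ZZ}$ is diagonal with positive entries, so $\Sigma$ is positive definite and $1\perp2\mid Z$. Faithfulness thus fails at an edge, and Corollary 2 still applies.

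The girth bound cannot be replaced by a function of the degree alone. The construction is in Appendix E.

**Proposition 4.** *For every $g$, there is a DMAG of maximum degree four and girth at least $g$, and a Gaussian in its model with all edge parameters nonzero, for which SMR fails even among DMAGs.*

## 5 DISCUSSION

We determined the exact condition under which sparsest posets recover a MAG from a compositional graphoid, with selection bias allowed. For Gaussian models of bounded degree, polynomially many nonvanishing conditions imply it. When cycles are long relative to collider-free paths, nonzero edge parameters are enough.

These results concern the global minimizer at the population level. They do not address greedy search or sample complexity. We also do not know whether the factor $d$ in the girth bound is needed, or whether Theorem 2 has an analogue for discrete variables.

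# APPENDIX

## A Graph Theory

Both lemmas are standard and concern an ancestral graph.

**Lemma 1.** *If $\langle i,c_1,\dots,c_m,k,j\rangle$ is discriminating and $Z$ $m$-separates $i$ and $j$, then $k\in Z$ if and only if $k$ is a non-collider on the path.*

*Proof.* If $c_s$ were the first of $c_1,\dots,c_m$ outside $Z$, then $\langle i,c_1,\dots,c_s,j\rangle$ would be $m$-connecting. So all the $c_s$ lie in $Z$, and the path must be blocked at $k$. ∎

**Lemma 2.** *Suppose $w\in A$ has no child or undirected neighbor in $A$. Then any two vertices linked to $w$ in $A$ are linked to each other in $A$.*

*Proof.* Let $D$ be the component of $w$ under the bidirected edges within $A$. Every edge at $w$ within $A$ has an arrowhead at $w$. Hence a vertex linked to $w$ belongs to $D$ or is a parent of a member of $D$. Two such vertices are joined by a bidirected path in $D$, extended by a directed edge at each end that lies outside $D$. This is a collider path. ∎

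## B Proof of Proposition 1

The main step is a pairwise Markov property relative to an arbitrary rooted poset.

**Lemma 3.** *Let $\mathbb P$ be a compositional graphoid and let $G$ be $\pi$-closed. If (1) holds for all non-adjacent pairs, then $G$ is an IMAP of $\mathbb P$.*

*Proof.* **Step 1.** We show that if $A$ is an ideal and $i,j\in A$ are not linked in $A$, then
$$i\perp j\mid A\setminus\{i,j\}.\tag{2}$$
Call the maximal elements of $A\setminus U$ *top* elements. We use induction on $|A|$ and, for fixed $A$, on the number of non-top vertices among $i,j$.

If $A=\operatorname{pre}_\pi(i,j)$, then (2) is the hypothesis. Otherwise choose a top element $w\notin\operatorname{pre}_\pi(i,j)$ and put $W=A\setminus\{i,j,w\}$. By Lemma 2, we may assume that $i$ is not linked to $w$ in $A$. Induction on the ideal $A\setminus\{w\}$ gives $i\perp j\mid W$. There are two cases.

- If $j$ is top, induction on $A\setminus\{j\}$ gives $i\perp w\mid W$. Composition yields $i\perp\{j,w\}\mid W$.
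- If $j$ is not top, induction on the pair $i,w$ gives $i\perp w\mid W\cup\{j\}$. Contraction yields the same statement.

Weak union now gives (2).

**Step 2.** We reduce to the case where $\le$ is the ancestor order of $G$ on $V\setminus U$. Suppose $y$ covers $x$ in $\le$, but $x,y$ are non-adjacent. Deleting the single relation $x<y$ leaves a rooted poset $\pi'$. The graph $G$ follows $\pi'$, and it is $\pi'$-closed because the sets $\operatorname{pre}(i,j)$ only shrink.

We check (1) for $\pi'$. Only the down-set of $y$ changes, and it loses only $x$. So it suffices to treat a non-adjacent pair $i,y$ with $\operatorname{pre}_{\pi'}(i,y)=A\setminus\{x\}$, where $A=\operatorname{pre}_\pi(i,y)$. The only element of $A$ above $x$ is then $y$, so $x$ has no child in $A$.

Since $i,y$ are not linked in $A$, Lemma 2 lets us write $\{i,y\}=\{s,s'\}$ with $s$ not linked to $x$ in $A$. Put $W=A\setminus\{i,y,x\}$. By Step 1,
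$$s\perp s'\mid W\cup\{x\}\qquad\text{and}\qquad s\perp x\mid W\cup\{s'\}.$$
Intersection gives $s\perp s'\mid W$, as required. We repeat this deletion until every cover relation is an edge of $G$. The ideals are then exactly the anterior sets containing $U$.

**Step 3.** Let $B$ be anterior, so that $B\cup U$ is an ideal. By Step 1 and the Pearl–Paz theorem, $X_{B\cup U}$ is globally Markov to $G^a[B\cup U]$. No edge of $G$ joins $U\setminus B$ to $B$, so $G^a[B]$ is a union of components of $G^a[B\cup U]$. Hence $X_B$ is globally Markov to $G^a[B]$. By (F1), $G$ is an IMAP. ∎

*Proof of Proposition 1.* Sufficiency is Lemma 3 applied to $H_\pi$. For necessity, take disjoint sets $A,B,C,D$. In both constructions below, $U=\emptyset$, the set $C$ is a chain at the bottom, and all unmentioned vertices form a chain at the top.

Assume the premises of composition, and let $A\cup B\cup D$ be an antichain. Then (1) holds for each $a\in A$ and $x\in B\cup D$. Such a pair is never added, since no vertex of $C$ receives an arrowhead from $a$. Thus $H_\pi$ has no edge between $A$ and $B\cup D$, and $C$ $m$-separates these sets by (F1).

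Assume the premises of intersection, and take a total order in which $B\cup D$ precedes $A$. Weak union and decomposition give (1) for each $a\in A$ and $x\in B\cup D$. A total order causes no additions. So $H_\pi$ is a DAG in which $A$ has no parent in $B\cup D$, and again $C$ separates these sets.

In each case the IMAP property gives $A\perp B\cup D\mid C$. ∎

## C Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* The graph $G$ follows $\pi=\operatorname{po}(G)$. The inner vertices of a collider path from $i$ to $j$ within $\operatorname{pre}_\pi(i,j)$ lie outside $U_G$, so they are ancestors of $i$ or $j$. By (F2), $G$ is $\pi$-closed. By (F1), each non-adjacent pair of $G$ satisfies (1). Thus $G$ is a $\pi$-closed graph containing the starting graph, and it contains $H_\pi$. ∎

*Proof of Corollary 1.* Let $\tau=\operatorname{po}(AG(\pi))$. We first check that $\operatorname{po}(AG(\tau))=\tau$, which is the counterpart of Lemma 3 of Bernstein et al. Fix $j$. Let $D$ and $D'$ be its strict down-sets in $\pi$ and $\tau$, and let $Q$ be its parent set in $AG(\pi)$. Then $Q\subseteq D'\subseteq D$.

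Intersection gives $j\perp D\setminus Q\mid Q$, and hence $j\perp D\setminus D'\mid D'$. If $j\perp i\mid D'\setminus\{i\}$ held for some $i\in Q$, contraction and weak union would give $j\perp i\mid D\setminus\{i\}$, a contradiction. So all directed edges of $AG(\pi)$ persist in $AG(\tau)$, which proves the claim. By (F2), $G_\pi$ is $\tau$-closed, and by Lemma 3 it is an IMAP.

Conversely, let $G$ be a sparsest IMAP among DMAGs, and let $\pi=\operatorname{po}(G)$. Propositions 1 and 2 give $H_\pi=G$. Definition 3 never adds an edge with $i<j$, because no vertex below $j$ receives an arrowhead from $j$. Hence $AG(\pi)$ contains all directed edges of $G$, and $G_\pi=\overline{AG(\pi)}$. By (F2), this is a subgraph of $G$. It is also an IMAP, so it equals $G$. ∎

## D Proof of Theorem 2

We first express each missing edge of a competitor as a vanishing residual covariance.

**Lemma 4.** *Let $H$ be an IMAP of a Gaussian, and let $i,j$ be non-adjacent in $H$. Put $(S,T)=(\emptyset,\operatorname{bd}_H(j))$ if $i,j\in U_H$, and $(S,T)=(\operatorname{pa}_H(i),\operatorname{pa}_H(j))$ otherwise.*

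*(a) We have $\kappa_{ij}(S,T)=0$.*

*(b) Suppose $\operatorname{skel}(H)=\operatorname{skel}(G^*)$ and $\langle i,c_1,\dots,c_m,k,j\rangle$ is discriminating in both graphs. Then $(S,T)$ is admissible, and it selects $k$ if and only if $k$ is a non-collider in $H$.*

*Proof.* (a) Use (F4) for $H$. For $v\notin U_H$, the ancestral property makes $\varepsilon_v$ independent of the parents of $v$, so $\varepsilon_v=R_v^{\operatorname{pa}_H(v)}$. This proves the claim unless $i,j\in U_H$. In that case it is the local Markov property of the undirected part.

(b) Let $m=0$. Then $k$ is a non-collider exactly when $k\in\operatorname{bd}_H(i)\cup\operatorname{bd}_H(j)$. If $k$ is an undirected neighbor of either end, it receives no arrowheads and lies in both boundaries. So the condition is equivalent to $k\in S\cup T$.

Let $m\ge1$. Then $j\notin U_H$, all the $c_s$ belong to $T$, and the arrowhead at $c_1$ gives $c_1\notin S$. If $k$ is a non-collider, then $k\to j$ or $k\to c_m\to j$, and the latter also forces $k\to j$. If $k$ is a collider, then $k\notin T$. ∎

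The next lemma describes the cancellations that are possible on a forest.

**Lemma 5.** *Let $F$ be a MAG whose skeleton is a forest. Take a Gaussian in its model with all edge parameters nonzero.*

*(a) If $i,j$ are adjacent, then $\operatorname{cov}(X_i,X_j\mid X_Z)\ne0$ for every $Z$ avoiding $i$ and $j$.*

*(b) Partition the vertices into $I\ni i$ and $J\ni j$, and suppose that $\{i,j\}$ is an edge and the only edge between the parts. If $\kappa_{ij}(S,T)=0$, then $|S\cap J|+|T\cap I|\ge2$.*

*(c) Let $\langle i,k,j\rangle$ be a path, and let $S$ and $T$ consist of neighbors of $i$ and $j$ respectively. If $\kappa_{ij}(S,T)=0$, then $k\in S\cup T$ if and only if $k$ is a non-collider.*

*Proof.* We first represent the distribution on a directed forest. Orient each undirected component away from a root. This gives nonzero regression coefficients and creates no collider.

Next replace each $x\leftrightarrow y$ by $x\leftarrow z\to y$ with a new hidden variable. To justify this, let $\Omega=\operatorname{cov}(\varepsilon)$, and let $x$ be a leaf of the bidirected forest with neighbor $y$. Subtract $aa^\top$ from $\Omega$, where $a_x=\theta\sqrt{\Omega_{xx}}$, $a_y=\Omega_{xy}/a_x$, and the other entries of $a$ are zero. This decouples $x$. For $\theta<1$ close to $1$, the remainder is positive definite, since its block without $x$ tends to a Schur complement of $\Omega$. Continue by induction.

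We now have a linear model with independent errors on a directed forest. Rescaling variables by nonzero constants affects none of the assertions, so we may take every coefficient to be $1$. Write
$$\beta_{yx\cdot Z}=\frac{\operatorname{cov}(X_x,X_y\mid X_Z)}{\operatorname{var}(X_x\mid X_Z)},\qquad \beta_{yx}=\beta_{yx\cdot\emptyset}.$$

Consider an edge $x\to y$ and a set $Z$ avoiding it. Discard the members of $Z$ in other components. Split the rest into $Z_1,Z_2,Z_3$ according to whether the path from $y$ starts with $x$, another parent of $y$, or a child of $y$. The conditional density of $(X_x,X_y)$ is proportional to
$$p(X_x\mid X_{Z_1})\;p(X_y-X_x\mid X_{Z_2})\;p(X_{Z_3}\mid X_y).$$
Let $u=1/\operatorname{var}(X_x\mid X_{Z_1})$ and $w=1/\operatorname{var}(X_y-X_x\mid X_{Z_2})$. Let $v\ge0$ be the precision contributed by the last factor. Reading off the precision matrix gives
$$\beta_{yx\cdot Z}=\frac{w}{w+v}\in(0,1],\qquad \beta_{xy\cdot Z}=\frac{w}{u+w}\in(0,1).\tag{3}$$
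Along a collider-free path avoiding $Z$, the variables form a Markov chain given $X_Z$, so these coefficients multiply. This proves (a).

(b) We first show that, for $S\subseteq I\setminus\{i\}$ and $t\in I\setminus\{i\}$,
$$\kappa_{ij}(S,\{t\})=\operatorname{var}(X_i\mid X_S)\bigl(\beta_{ji\cdot S}-\beta_{jt}\beta_{ti\cdot S}\bigr)>0.\tag{4}$$
We have $\beta_{ji\cdot S}\ge\beta_{ji}>0$. Indeed, if $i\to j$, both coefficients equal $1$. If $j\to i$, conditioning on $S$ leaves $u$ unchanged in (3) and cannot decrease $w$. A hidden common parent gives the product of these two cases.

So (4) holds when $\beta_{jt}\beta_{ti\cdot S}=0$. Otherwise the path from $j$ through $i$ to $t$ is collider-free and avoids $S$, and $\beta_{jt}=\beta_{ji}\beta_{it}$. Every edge between $i$ and $t$ contributes a factor strictly below $1$ to either $\beta_{it}$ or $\beta_{ti\cdot S}$, and no factor exceeds $1$. Hence $\beta_{it}\beta_{ti\cdot S}<1$, which proves (4).

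Now suppose $|S\cap J|+|T\cap I|\le1$. By symmetry, assume $S\subseteq I$. Put $T_0=T\cap I$, so that $|T_0|\le1$.

The vectors $X_I$ and $X_J$ are independent given the tail, or the hidden parent, of the edge $\{i,j\}$. Their cross-covariance matrix therefore has rank one, and its $j$th column is nonzero. So there are a scalar $c$ and a linear combination $L$ of $X_{T_0}$ such that
$$\operatorname{cov}(Y,R_j^T)=\operatorname{cov}(Y,cX_j-L)\qquad\text{for all }Y\in\operatorname{span}(X_I).$$
The left side vanishes on $X_{T_0}$, so $cX_j-L=cR_j^{T_0}$. Taking $Y=X_i$ and using (a) shows that $c\ne0$. Taking $Y=R_i^S$ gives $\kappa_{ij}(S,T)=c\,\kappa_{ij}(S,T_0)$, which is nonzero by (a) or (4).

(c) Write $R_i^S=Y-\alpha X_k$ and $R_j^T=Y'-\gamma X_k$, where $Y$ and $Y'$ involve only the branches at $k$ containing $i$ and $j$ respectively. By (a), $\alpha\ne0$ if and only if $k\in S$, and $\gamma\ne0$ if and only if $k\in T$.

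Moreover, $\operatorname{cov}(Y,X_k)\ne0$. It equals $\alpha\operatorname{var}(X_k)$ when $k\in S$, and $\operatorname{cov}(X_i,X_k\mid X_S)$ otherwise. Likewise $\operatorname{cov}(Y',X_k)\ne0$.

If $k$ is a non-collider outside $S\cup T$, the two branches are independent given $X_k$, and
$$\kappa_{ij}(S,T)=\operatorname{cov}(Y,X_k)\operatorname{cov}(Y',X_k)/\operatorname{var}(X_k)\ne0.$$
If $k$ is a collider and, say, $k\in T$, the branches are independent and $R_j^T$ is uncorrelated with $X_k$. Then $\kappa_{ij}(S,T)=-\gamma\operatorname{cov}(Y,X_k)\ne0$. ∎

*Proof of Theorem 2.* Let $H$ be an IMAP with $|H|\le|G^*|$. Call $v$ *heavy* if $|\operatorname{bd}_H(v)|>2d$, and *light* otherwise. Call an edge of $G^*$ *lost* if its ends are both light and are non-adjacent in $H$.

**Each lost edge pays for two false edges.** Let $\{i,j\}$ be lost, and take $(S,T)$ from Lemma 4. Since $H$ is a maximal IMAP, (S1) fails. Since $|S|,|T|\le2d$ and $\kappa_{ij}(S,T)=0$, (S2) fails. So (S3) holds; let $B$ be its ball.

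Consider the graph of nonzero covariances on $S\cup\{i\}$. Let $S'$ consist of the members of $S$ in the component of $i$. The other components are independent of this one, so $R_i^S=R_i^{S'}$. Correlated variables are joined in $G^*$ by a collider-free path, so $S'$ lies within distance $2d\ell$ of $i$. Define $T'$ in the same way for $j$.

The set $A=\operatorname{ant}(S'\cup T'\cup\{i,j\})$, taken in $G^*$, extends at most $\ell$ further. Hence $A\subseteq B$. By (F4), $X_A$ belongs to the model of the forest induced on $A$, with the same nonzero edge parameters. Lemma 5 therefore applies.

If $i,j\in U_H$, then $S=\emptyset$, which contradicts Lemma 5(a). So $S$ and $T$ are parent sets in $H$. Split the tree $B$ at the edge $\{i,j\}$. By Lemma 5(b), $H$ has at least two directed edges $s\to v$ such that $v\in\{i,j\}$ and $s$ lies on the opposite side, within distance $2d\ell$ of $v$.

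For such an edge, $s\notin\{i,j\}$. All shortest paths from $v$ to $s$ in $G^*$ stay in $B$, so there is exactly one. It starts with $\{i,j\}$ and has length at least two. Thus $s\to v$ is not an adjacency of $G^*$, and it determines the lost edge $\{i,j\}$.

**The skeletons agree.** Let $q$ be the number of heavy vertices, $e$ the number of edges of $G^*$ with two light ends, and $f$ the number of lost edges. Then $|G^*|\le e+dq$. The graph $H$ contains three disjoint sets of edges:

- the $e-f$ retained adjacencies of $G^*$ between light vertices;
- at least $2f$ false edges directed into light vertices;
- the edges joining a heavy vertex to a member of its boundary.

If $q>0$, the last set has more than $dq$ elements, since each of its edges is counted by at most two heavy vertices. Therefore $|H|\ge|G^*|+f$, with strict inequality if $q>0$. It follows that $q=f=0$ and $\operatorname{skel}(H)=\operatorname{skel}(G^*)$.

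**The colliders agree.** Let $\langle i,c_1,\dots,c_m,k,j\rangle$ be discriminating in both graphs. Its ends form a close pair. Take $(S,T)$ from Lemma 4, so that $\kappa_{ij}(S,T)=0$ and $k$ is selected exactly when it is a non-collider in $H$.

- Under (S1), a separator of $i,j$ in $H$ is also a separator in $G^*$. By Lemma 1, the graphs agree at $k$.
- Under (S2), the vanishing covariance is not critical. So $k$ is selected exactly when it is a non-collider in $G^*$.
- Under (S3), we have $m=0$, since otherwise the ball would contain the triangle formed by $c_1$, its successor and $j$. The set $S\cup T\cup\{i,k,j\}$ lies within distance $3\le2d\ell+1$ of both ends, so its anterior closure lies in the ball. By Lemma 5(c), $k$ is selected exactly when it is a non-collider in $G^*$.

By (F3), $H$ is Markov equivalent to $G^*$. This proves SMR. The remaining claims follow from Theorem 1(a) and Corollary 1. ∎

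## E Proofs of Propositions 3 and 4

*Proof of Proposition 3.* An edge has at most $n^{4d}$ choices of $(S,T)$. There are at most $nd^2$ ordered pairs at distance two, each with at most $4^d$ choices. Rationality follows from (F4) and the regression formula.

To see that a critical covariance is not identically zero, set all edge parameters to zero except those on the relevant edge or discriminating path. For an edge, $\kappa_{ij}(S,T)=\operatorname{cov}(X_i,X_j)\ne0$.

For a path, $\kappa_{ij}(S,T)$ equals the partial covariance of $X_i,X_j$ given $c_1,\dots,c_m$ and, if it is selected, $k$. This is immediate for $m=0$. For $m\ge1$, it holds because $X_i$ is correlated only with $X_{c_1}$, so that $R_i^S=X_i$. By Definition 4, the path is $m$-connecting given this set. Gaussian MAG models contain faithful distributions (Richardson and Spirtes, 2002), so the partial covariance is nonzero for suitable parameters on the path. ∎

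*Proof of Proposition 4.* **The graphs.** Take a bidirected path
$$b\leftrightarrow v\leftrightarrow x_1\leftrightarrow\cdots\leftrightarrow x_{3M}$$
and a further vertex $p$ with $p\to b$. Color $x_s$ by $s\bmod3$. Arrange each color class, in some order, as a directed path ending in $p$. Call this graph $G^*$; its maximum degree is four. Obtain $H$ by replacing $v\leftrightarrow b\leftarrow p$ with $v\to b\leftrightarrow p$.

Both graphs are ancestral, since consecutive $x_s$ have different colors. We check maximality using (F2). An inducing path must be a segment of the long bidirected path.

- In $G^*$, it cannot start at $b$, because $v$ has no children. In $H$, the vertex $b$ is not on that path.
- It cannot start at $v$, because its last inner vertex would have to be an ancestor of $v$.
- If it joins $x_s$ to $x_t$ with $t>s+1$, then $x_{s+1}$ has the color of $x_t$. The inner vertex $x_{s+2}$ then has the color of neither end, which is impossible.

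So both graphs are DMAGs, and $|H|=|G^*|$. They are not Markov equivalent, since they disagree on the unshielded triple $\langle b,v,x_1\rangle$.

**The girth.** We use a switching argument in the style of Erdős and Sachs (1963). Choose the three orders to maximize the girth $\gamma$ and, subject to that, to minimize the number of cycles of length $\gamma$. Suppose $\gamma<g$.

A shortest cycle contains an edge $e$ of one of the three directed paths, because the remaining edges form a path. For $M$ large in terms of $g$, the degree bound provides an edge $f$ of the same directed path at distance more than $g$ from $e$. Reverse the segment between them. This replaces $e,f$ by two edges, each joining an end of $e$ to an end of $f$.

A cycle through a new edge either contains an old path between $e$ and $f$, and so is longer than $g$, or contains an old path between the ends of $e$ and another between the ends of $f$, and so has length at least $2\gamma$. We have destroyed a shortest cycle and created none of length at most $\gamma$, a contradiction.

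**The distribution.** Give $(X_v,\varepsilon_{x_1},\dots,\varepsilon_{x_{3M}})$ unit variances, covariance $1/3$ between consecutive entries, and covariance zero otherwise. Write
$$W=\mathbb E[X_v\mid\varepsilon_{x_1},\dots,\varepsilon_{x_{3M}}]=\sum_s y_{x_s}\varepsilon_{x_s}.$$
All $y_{x_s}$ are nonzero, being proportional to a column of the inverse of a positive definite irreducible tridiagonal matrix. Put $y_p=1$, and give each edge $x\to x'$ of the three directed paths the coefficient $y_x/y_{x'}$. Then $X_p=W+\varepsilon_p$, where $\varepsilon_p$ is an independent error.

Let $X_b=X_p+\varepsilon_b$. Take $\varepsilon_b$ uncorrelated with $\varepsilon_p$ and all $\varepsilon_{x_s}$, and set
$$\operatorname{cov}(\varepsilon_b,X_v)=1-\operatorname{var}(W)>0.$$
For large $\operatorname{var}(\varepsilon_b)$, the error covariance is positive definite. This defines a Gaussian in the model of $G^*$ with all edge parameters nonzero.

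Finally, $X_b-X_v=(W-X_v)+\varepsilon_p+\varepsilon_b$ is uncorrelated with every $\varepsilon_{x_s}$ and with $X_v$. It can therefore serve as the error of $b$ in $H$. By (F4), $H$ is also an IMAP, so SMR fails. ∎
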